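\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\vars}{\operatorname{vars}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\mgu}{\operatorname{mgu}}
\newcommand{\calcrule}[4]{\par\medskip\noindent\textbf{#1}\par\nopagebreak
  \noindent\hspace*{2em}$#2\;\Rightarrow_{\text{TWFO}}\;#3$\par\nopagebreak
  \smallskip\noindent #4\par}

\begin{document}
\title{A Short Correctness Proof for the\\ First-Order Two-Watched Literal Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The calculus TWFO of Briefs, Bromberger, Gehl, Leutgeb, Schwarz and Weidenbach
uses two watched literals to find the conflicts and propagations of
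equality-free first-order clauses under a ground trail. We give a simpler proof
that it is sound and, once its rules for creating instances and moving watches
are exhausted, complete. A single lifting lemma, with one step for each of these
three rules, covers conflicts and propagations together. The same lemma shortens
the analysis of incremental updates: in a reasonable run from the empty trail,
only the clause instances whose watches are affected by a new trail literal, or
a newly added clause, and the instances derived from these have to be examined.

\smallskip\noindent\textbf{Keywords:} two-watched literal scheme; first-order
logic; completeness
\end{abstract}

\section{Introduction}\label{sec:intro}

CDCL solvers find conflicts and propagations by watching two literals in every
clause~\cite{chaff}. A solver keeps a sequence of assumed literals, the
\emph{trail}, and visits a clause only when the trail falsifies one of its
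watches. It then restores the following property: if some watch is false and no
watch is true, then all unwatched literals are false. Given this property, the
watches alone tell whether the clause is false or propagates.

Briefs, Bromberger, Gehl, Leutgeb, Schwarz and Weidenbach~\cite{twfo} carry the
scheme over to first-order clauses and ground trails, the setting of
SCL(FOL)~\cite{scl}. Their calculus TWFO refines an earlier workshop
version~\cite{paar}. Its main property is soundness and completeness
\cite[Lemma~7]{twfo}. A second result, on which its efficiency rests, limits the
clause instances that have to be visited after the trail or the clause set has
changed \cite[Lemma~12]{twfo}. It applies to runs that start from the empty
trail and obey certain rule priorities, called reasonable runs.

Completeness is not obvious, because the watches of a first-order clause need
not reveal what its instances do. Under the trail $\neg Q(a)$, the clause
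\[ P(x)\lor P(y)\lor Q(z) \]
propagates $P(x)$, but the watches $P(x)$ and $P(y)$ do not even have a false
instance. TWFO first unifies these two watches and moves one of them to $Q(z)$.
It then matches $Q(z)$ against the trail and obtains
$P(x)\lor P(x)\lor Q(a)$, whose watches show the propagation. One has to prove
that such a process always succeeds.

We prove both results, and termination, for the unchanged calculus and without
using any lemma of~\cite{twfo}. There are two simplifications. First, the
completeness proof in~\cite{twfo} consists of one argument for conflicts and
another for propagations. The latter distinguishes three placements of the
watches, with further cases for ground and non-ground watches. We replace both
by one chain of three observations (Lemma~\ref{lem:lifting}). Second, the
incremental result is derived in~\cite{twfo} from three invariants about the
relative positions of literals on the trail, which in turn use three properties
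of the watches \cite[Lemmas~5, 10 and~11]{twfo}. We ask instead what remains to
be done under a proper prefix of the trail. For conflicts and propagations the
lifting lemma gives the answer, and only one invariant about watches is left.
This also closes a gap in the treatment of propagations after backtracking; see
Example~\ref{ex:late}.

The opening move of the lifting lemma, choosing a stored generalization with the
fewest variables, is taken from~\cite{twfo}. Most specific generalizations play
a similar role in instantiation-based theorem proving~\cite{instgen}. The
propositional watch property is standard; a verified account is given by Fleury,
Blanchette and Lammich~\cite{fbl}. The idea that watches should be valid under
earlier trails as well is also known, see Dixon et al.~\cite[Section~7]{dixon}
and Gent~\cite{gent}.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} states the
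detection problem. Section~\ref{sec:calculus} recalls the calculus and proves
soundness and completeness (Theorem~\ref{thm:main}), followed by the incremental
result (Theorem~\ref{thm:scheme}). Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We work in first-order logic without equality. The letters $H,K,L$ stand for
literals and $C,D,E$ for clauses, which are finite multisets of literals written
as disjunctions. We write $\comp(L)$ for the complement of $L$ and $\vars(C)$
for the set of variables of $C$. Substitutions $\sigma,\rho,\theta,\mu,\tau$ are
applied and composed from left to right. A substitution $\rho$ is \emph{at least
as general} as $\sigma$ on $C$ if, for some $\theta$, the substitutions
$\rho\theta$ and $\sigma$ agree on $\vars(C)$.

As in~\cite{twfo}, most general unifiers are idempotent and introduce no new
variables. If $H$ is ground, then $\mgu(L,H)$, when it exists, is the
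substitution with domain $\vars(L)$ that maps $L$ to $H$. Matching is thus a
special case of unification, and one elementary fact serves for both:
\begin{itemize}
\item[(U)] Let $\mu=\mgu(L,H)$, where $L\neq H$ and all variables of $L$ and $H$
occur in a clause $E$. Then $E\mu$ has fewer variables than $E$, and
$\mu\theta=\theta$ for every unifier $\theta$ of $L$ and $H$.
\end{itemize}
Indeed, $\mu$ moves a variable of $E$, which by idempotence does not occur in
$E\mu$. Moreover, $\theta=\mu\theta'$ implies $\mu\theta=\mu\mu\theta'=\theta$.

\section{First-order Propagation \& Conflict Detection}

We first describe the clause instances that have to be found, and then show that
the calculus finds them.

\subsection{Problem Statement}\label{sec:problem}

A \emph{trail} $M$ is a finite sequence of ground literals without a
complementary pair. Under $M$, a literal $L$ is \emph{true} if $L\in M$,
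\emph{false} if $\comp(L)\in M$, and \emph{unassigned} otherwise. True and false
literals are ground, so every substitution fixes them. A clause is \emph{false}
if all its literals are false. When no trail is named, the current one is meant.

\begin{definition}
A clause $C$ is a \emph{conflict} if it has a false instance. It
\emph{propagates} $L$ if it has an instance $E\lor L\lor\dots\lor L$ where $E$
is false, possibly empty, and $L$ is unassigned. A clause is \emph{critical} if
it has a false literal, has no true literal, and all its unassigned literals are
equal.
\end{definition}

The task is to find the conflicts and propagations of a finite set $N$ of
non-empty clauses. Every instance that witnesses one of them is critical, except
for instances of the form $L\lor\dots\lor L$ with $L$ unassigned. These are
handled in advance: if the literals of $C$ have a simultaneous most general
unifier $\tau$, we call the single literal occurring in $C\tau$ the \emph{unit
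factor} of $C$.

\subsection{The Two-watched Literal Scheme}\label{sec:calculus}

The states and rules below are those of \cite[Section~3.3]{twfo}, with names
given to recurring side conditions. We begin with the five \emph{internal
rules}, which work on a fixed trail. The three \emph{steering rules}, which
change the trail or the clause set, follow in Section~\ref{sec:incremental}.

\subsubsection{The Calculus State}

A state is a tuple $(M;O;F;D)$ with the following components.
\begin{itemize}
\item[$M$] is a trail.
\item[$O$] is a finite set of \emph{entries} $(E;L_1;L_2)$, each consisting of a
clause and two \emph{watches}. The two watches are interchangeable. A literal of
$E$ that differs from both is \emph{fresh}. A clause is \emph{stored} if it is
the clause of some entry. The entries of input and added clauses are marked with
$\top$, and $N$ is the set of their clauses.
\item[$F$] is a set of annotated literals $L^{E;K}$, the propagations found so
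far. Here $E$ is the propagating instance, and $K$ is the trail literal that
triggered the propagation, or $\top$ for a unit factor.
\item[$D$] is a conflict clause, or $\top$ if none is pending.
\end{itemize}
We call a state \emph{well-formed} if
\begin{enumerate}[label=(W\arabic*),leftmargin=3.5em]
\item every stored clause is an instance of a clause in $N$;
\item the watches of every entry belong to its clause, and they are different
unless all literals of the clause are equal;
\item $F$ contains the unit factor, annotated with $\top$, of every clause in
$N$ that has one.
\end{enumerate}
A \emph{start state} has an arbitrary trail, $D=\top$, and as its entries one
marked entry for each input clause, with watches as in (W2). Its set $F$
satisfies (W3) and contains only propagations. Start states are thus
well-formed. A start state is \emph{empty} if its trail is empty.

\subsubsection{The Calculus Rules}

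The side conditions use three notions.

An entry is \emph{stale} if it has a false watch, no true watch, and a fresh
literal that is not false.

A \emph{best} literal of a non-empty set is a true one if there is any,
otherwise an unassigned one if there is any, and otherwise the one falsified
last, that is, the one whose complement is rightmost on the trail. A pair
$(K_1;K_2)$ of literals of $E$ is \emph{selected} for $E$ and $L\in E$ as
follows. If all literals of $E$ are equal, then $K_1=K_2=L$. Otherwise, if $L$
is not false, then $K_2=L$ and $K_1$ is best among the literals different from
$L$; and if $L$ is false, then $K_1$ is best in $E$ and $K_2$ is best among the
literals different from $K_1$. A selected pair always exists.

For a critical clause $E$, let $M_E$ be the prefix of $M$ that ends with the
last literal whose complement occurs in $E$. We call $E$ \emph{recorded} if it
has an unassigned literal and this literal is an instance of some
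$H^{E';K}\in F$ with $K\in M_E$. A false clause is never
recorded.\footnote{Selection spells out the conditions introduced by ``if
possible'' in~\cite{twfo}. As in the example run there, a choice is possible if
it is compatible with the other conditions of the rule. Copies of a literal
count as one candidate. In the definition of ``recorded'', the annotation $\top$
may or may not be counted as a member of every prefix; all proofs below hold
either way.}

Each internal rule \emph{applies to} an entry $w=(E;L_1;L_2)\in O$.

\calcrule{CreateInstance}{(M;O;F;\top)}{(M;O\cup\{(E\mu;K_1;K_2)\};F;\top)}
{provided $\mu=\mgu(L_1,H)$ for a false literal $H$, the clause $E\mu$ is not
stored, and $(K_1;K_2)$ is selected for $E\mu$ and $L_2\mu$.}

\calcrule{UpdateWatched}{(M;O;F;\top)}
{(M;(O\setminus\{w\})\cup\{(E;L;L_2)\};F;\top)}
{provided $w$ is stale, $L_1$ is false, and $L$ is a best fresh literal. A mark
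on $w$ is kept.}

\calcrule{FactorizeWatched}{(M;O;F;\top)}{(M;O\cup\{(E\mu;K_1;K_2)\};F;\top)}
{provided $\mu=\mgu(L_1,L_2)$, the clause $E\mu$ is not stored, $(K_1;K_2)$ is
selected for $E\mu$ and $L_2\mu$, and $K_1\neq L_2\mu$.}

\calcrule{DetectPropLiteral}{(M;O;F;\top)}{(M;O;F\cup\{L_2^{E;K}\};\top)}
{provided $L_1$ is false, $L_2$ is unassigned, $E$ is critical and not recorded,
and $K$ is the last literal of $M_E$.}

\calcrule{Conflict}{(M;O;F;\top)}{(M;O;F;E)}
{provided $L_1$, $L_2$ and $E$ are false.}

\medskip\noindent
These rules preserve well-formedness: they leave $N$ unchanged, store only
instances of stored clauses, choose watches as in (W2), and delete nothing
from~$F$.

\subsubsection{Properties}

We start with termination, which follows from (U).

\begin{lemma}[Termination]\label{lem:termination}
Every sequence of applications of internal rules is finite.
\end{lemma}
\begin{proof}
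The trail is fixed. Call $E\mu$ a child of $E$ if $\mu$ is the mgu of a literal
of $E$ and a different literal that is false or belongs to $E$. A clause has
finitely many children, each with fewer variables by (U), and hence finitely
many descendants. CreateInstance and FactorizeWatched store a new child of a
stored clause, so they are applied finitely often. After their last application,
each UpdateWatched step lowers the number of false watches, each
DetectPropLiteral step makes one more stored clause recorded, and Conflict ends
the sequence.
\end{proof}

A state is \emph{saturated} if $D=\top$ and none of CreateInstance,
FactorizeWatched and UpdateWatched applies. Every entry $(E;L_1;L_2)$ of a
saturated state then has three properties, one for each rule:
\begin{enumerate}[label=(S\arabic*),leftmargin=3.5em]
\item If $\mu$ is the mgu of a watch and a false literal, then $E\mu$ is stored.
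\item If $\mu=\mgu(L_1,L_2)$, and $E\mu$ has two different literals and is not
false, then $E\mu$ is stored.
\item If some watch is false and no watch is true, then all fresh literals are
false.
\end{enumerate}
Only (S2) needs a comment, namely on the condition $K_1\neq L_2\mu$. If $L_2\mu$
is not false, it holds by the definition of selection. If $L_2\mu$ is false, it
holds because a best literal of $E\mu$ is not false.

The next lemma is the core of the paper. It lifts a critical instance to a
stored clause whose watches expose it.

\begin{lemma}[Lifting]\label{lem:lifting}
In a well-formed saturated state, let $C\in N$ and let $C\sigma$ be critical and
not recorded. Then $\sigma=\rho\theta$ for some $\rho$ and $\theta$ such that
\begin{enumerate}[label=(\alph*)]
\item $H\rho=H\sigma$ for every $H\in C$ for which $H\sigma$ is false, and
\item Conflict or DetectPropLiteral applies to an entry with clause $C\rho$.
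\end{enumerate}
\end{lemma}
\begin{proof}
Among all decompositions $\sigma=\rho\theta$ with $C\rho$ stored, choose one for
which $E=C\rho$ has the fewest variables. There is one because $C$ itself is
stored. Let $(E;L_1;L_2)$ be an entry. By (U), if $\theta$ unifies a watch with
a different literal that is ground or belongs to $E$, and $\mu$ is their mgu,
then $\sigma=(\rho\mu)\theta$ and $E\mu$ has fewer variables than $E$. For every
such $\mu$, therefore,
\begin{equation}\label{eq:min}
E\mu\text{ is not stored.}
\end{equation}

\emph{Step 1: if $L_i\theta$ is false, then $L_i=L_i\theta$.} Otherwise (S1) and
\eqref{eq:min} contradict each other for $\mu=\mgu(L_i,L_i\theta)$.

\emph{Step 2: some watch is false.} Otherwise, by Step~1, both $L_1\theta$ and
$L_2\theta$ are the unassigned literal of the critical clause $E\theta$. Since
$E\theta$ also has a false literal, every generalization of $E\theta$ has two
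different literals and is not false. So $L_1\neq L_2$ by (W2), and (S2) and
\eqref{eq:min} contradict each other for $\mu=\mgu(L_1,L_2)$.

\emph{Step 3: if $L_1$ is a false watch, then every literal of $E$ other than
$L_2$ is false.} No watch is true, because it would occur in $E\theta$. So (S3)
applies.

By Step~3, $\theta$ fixes all literals of $E$ other than $L_2$, and by Step~1 it
fixes $L_2$ if $L_2\theta$ is false. This gives (a). If $L_2$ is false, Conflict
applies. Otherwise $E$ is critical with unassigned literal $L_2$, while
$E\theta$ has the same false literals and the unassigned literal $L_2\theta$. An
element of $F$ that recorded $E$ would thus record $E\theta$. So $E$ is not
recorded, and DetectPropLiteral applies.
\end{proof}

Soundness and completeness now follow directly. We state them for all
well-formed saturated states. The steering rules preserve well-formedness as
well (Section~\ref{sec:incremental}), so this includes every saturated state
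reached from any start state under any strategy, which is the setting of
\cite[Lemma~7]{twfo}. We take a \emph{minimal} substitution to be a most general
one. As usual, this determines the resulting literal only up to renaming of
variables.

\begin{theorem}[Soundness and Completeness]\label{thm:main}
Let $(M;O;F;\top)$ be well-formed and saturated.
\begin{enumerate}
\item If $C\in N$ and $C\sigma$ is false, then Conflict applies to an entry with
clause~$C\sigma$.
\item Let $C=C'\lor H_1\lor\dots\lor H_k\in N$ with $k\geq1$, and suppose that
\begin{equation}\label{eq:prop}
C'\sigma\text{ is false}\quad\text{and}\quad
H_1\sigma=\dots=H_k\sigma\text{ is unassigned.}
\end{equation}
If $H_1\sigma$ is not an instance of a literal in $F$, then DetectPropLiteral
can add a literal of which $H_1\sigma$ is an instance. If moreover $\sigma$ is
minimal, that is, no substitution strictly more general on $C$
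satisfies~\eqref{eq:prop}, then this literal is $H_1\sigma$ up to renaming.
\item If Conflict yields the clause $E$, then $E$ is a false ground instance of
a clause in $N$.
\item If DetectPropLiteral adds $L^{E;K}$, then $E=E'\lor L\lor\dots\lor L$ is
an instance of a clause in $N$, where $E'$ is false and ground and $L$ is
unassigned.
\end{enumerate}
\end{theorem}
\begin{proof}
1. The false clause $C\sigma$ is critical and not recorded.
Lemma~\ref{lem:lifting} gives $C\rho=C\sigma$ by (a), and the rule in (b) can
only be Conflict.

\smallskip\noindent
2. If $C'$ were empty, $H_1\sigma$ would be an instance of the unit factor of
$C$, which is in $F$ by (W3). So $C\sigma$ is critical, and it is not recorded.
Take $\rho$ from Lemma~\ref{lem:lifting}. Then $C'\rho=C'\sigma$ by (a), and
$C\rho$ is critical by (b). Each $H_i\rho$ has an unassigned instance and is
therefore unassigned. Hence $\rho$ satisfies~\eqref{eq:prop}, and the rule in
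(b) is DetectPropLiteral, which adds $H_1\rho$. If $\sigma$ is minimal, then
$H_1\rho$ and $H_1\sigma$ are instances of each other, so they are equal up to
renaming.

\smallskip\noindent
3 and 4. These are the side conditions of the two rules, together with (W1) and
the fact that false literals are ground.
\end{proof}

\subsubsection{Incremental Updates}\label{sec:incremental}

The steering rules extend the trail, shorten it after a conflict, and resume the
search with an additional clause.

\calcrule{AddLiteral($K$)}{(M;O;F;\top)}{(MK;O;F;\top)}
{provided $K$ is ground and unassigned.}

\calcrule{RemoveLiteral}{(MK;O;F;D)}{(M;O;F';D)}
{provided $D\neq\top$, where $F'$ is $F$ without the elements annotated
with~$K$.}

\calcrule{AddClause($C$)}{(M;O;F;D)}{(M;O\cup\{(C;L_1;L_2)^\top\};F';\top)}
{provided (i)~$D\neq\top$ and $D$ is not false, (ii)~$C$ propagates no literal
under a proper prefix of $M$, (iii)~the watches satisfy (W2), $L_1$ is
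unassigned, and $L_2$ is unassigned if possible and otherwise the literal of $C$
falsified last, and (iv)~$F'$ is $F$ together with the unit factor of $C$,
annotated with $\top$, if there is one.}

\medskip\noindent
These rules preserve well-formedness too. The only new entry is marked and obeys
(W2) and (W3) by (iii) and (iv), and no element annotated with $\top$ is ever
deleted from $F$.

\begin{definition}[Reasonable Run~\cite{twfo}]
A run is \emph{reasonable} if it uses Conflict only when no other internal rule
applies, and a steering rule only when no internal rule applies.
\end{definition}

The delicate point in backtracking is that entries outlive the trail under which
they were created.

\begin{example}\label{ex:late}
Let $N=\{P(x)\lor Q\}$. After AddLiteral($\neg Q$), the rule DetectPropLiteral
adds $P(x)$ to $F$. After AddLiteral($\neg P(a)$), the rule CreateInstance
stores $P(a)\lor Q$, and Conflict reports it. Now remove $\neg P(a)$ and add a
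clause $R(a)\lor R(b)$. Under the remaining trail $\neg Q$, the stored clause
$P(a)\lor Q$ propagates $P(a)$. It was not stored when $\neg Q$ was first the
whole trail, and it did not propagate at the time of the conflict. It can be
ignored only because it is recorded by the earlier literal $P(x)$.
\end{example}

The proof of \cite[Lemma~11]{twfo} passes over this situation. It assumes that
DetectPropLiteral stays applicable when the trail grows, which fails when the
propagated literal becomes assigned. The first invariant below deals with it by
speaking about all instances, stored or not. The second is all we need to know
about the history of the watches.

\begin{lemma}[Prefix Invariants]\label{lem:prefix}
Let $(M;O;F;D)$ be reached by a reasonable run from an empty start state, and
let $M'$ be a proper prefix of $M$.
\begin{enumerate}
\item Every instance of a clause in $N$ that is critical under $M'$ is recorded
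under~$M'$.
\item If an entry is stale under $M'$, then UpdateWatched applies to it in the
current state, and one of its watches is not false under $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the run; the empty trail has no proper prefix. No literal
occurs twice on a trail, since each was unassigned when it was appended.

\smallskip\noindent
1. Internal rules keep $M$ and $N$ and can only enlarge $F$. RemoveLiteral
deletes only elements whose annotation has left the trail. AddLiteral makes the
old trail a proper prefix. No internal rule was applicable under that trail, so
the claim for it is Lemma~\ref{lem:lifting}. Finally, for AddClause($C$), no
instance $C\sigma$ is critical under $M'$. If it were critical and not false,
$C$ would propagate under $M'$. If it were false, $C$ would propagate under the
longest prefix of $M'$ under which $C\sigma$ is not false. Both are excluded
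by~(ii).

\smallskip\noindent
2. Consider first the entries that a step leaves in place. The internal rules
other than Conflict change neither $M$ nor $D$, so the claim persists. Before
any other step UpdateWatched is not applicable, as the run is reasonable. By
induction, no entry is then stale under a proper prefix of the old trail, and
before AddLiteral none is stale under the old trail itself. So the claim holds
vacuously afterwards. It remains to consider the three ways in which a step
produces an entry.

\emph{CreateInstance and FactorizeWatched.} A selected watch that is false under
$M'$ is best in a set containing all fresh literals. These were therefore
falsified earlier, and the entry is not stale under $M'$.

\emph{UpdateWatched} replaces $(E;L_1;L_2)$ by $(E;L;L_2)$, where $L_1$ is false
under $M$ and the fresh literal $L$ is not. If $L_2$ were false under $M'$, the
old entry would be stale under $M'$ with both watches false under $M$, contrary
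to the induction hypothesis. So the new entry has no false watch under $M'$.

\emph{AddClause} adds $(C;L_1;L_2)$ with $L_1$ unassigned. If this entry is
stale under $M'$, then $L_2$ is false under $M'$. By (iii) it is the literal of
$C$ falsified last, so $C$ has the same false literals under $M'$ and $M$. Hence
the entry is stale under $M$, and UpdateWatched applies to it.
\end{proof}

We can now prove \cite[Lemma~12]{twfo}. Call an entry \emph{idle} if no internal
rule applies to it.

\begin{theorem}[Two-Watched Literal Scheme]\label{thm:scheme}
In a reasonable run from an empty start state, the following entries are idle
directly after a steering step and remain idle until the next one:
\begin{enumerate}
\item after AddLiteral($K$), all entries without a watch unifiable with
$\comp(K)$;
\item after AddClause($C$), all entries except the added one;
\item after RemoveLiteral, all entries.
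\end{enumerate}
Thus only the other entries, and the entries that internal rules derive from
them, have to be examined.
\end{theorem}
\begin{proof}
An idle entry stays idle under internal steps. Such a step keeps the trail, and
storing a clause, enlarging $F$ or setting $D$ can only disable rules for that
entry. So it suffices to consider the state directly after the steering step.
Claim~3 holds because $D\neq\top$.

For claims 1 and 2, let $M$ be the new trail and let $w=(E;L_1;L_2)$ be one of
the entries in question. Let $S=(M_0;O_0;F_0;\top)$ be the state before the
AddLiteral step in case~1, and the state before the most recent Conflict step in
case~2. The run is reasonable, so $S$ is saturated. In case~1, $M=M_0K$. In
case~2, only RemoveLiteral steps lie between Conflict and AddClause, and $M$ is
a proper prefix of $M_0$ by (i). In both cases $w\in O_0$.

Every instance of a watch of $w$ that is false under $M$ is false under $M_0$,
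so (S1) for $S$ excludes CreateInstance. FactorizeWatched needs a clause $E\mu$
with two different literals, where $\mu=\mgu(L_1,L_2)$. Such a clause is already
stored in $S$: by (S2) if it is not false under $M_0$, and by (W1) and
Theorem~\ref{thm:main}.1 if it is. This leaves UpdateWatched, DetectPropLiteral
and Conflict.

\smallskip\noindent
1. All three rules require that $w$ has a false watch and no true watch under
$M$. Then the same holds under $M_0$, so all fresh literals are false under
$M_0$ by (S3). This excludes UpdateWatched, and shows that $E$ has the same
false literals under $M_0$ and $M$. If DetectPropLiteral or Conflict applied to
$w$ now, it would therefore have applied in $S$, and the AddLiteral step would
not have been reasonable.

\smallskip\noindent
2. Apply Lemma~\ref{lem:prefix} to $S$ and the prefix $M$. Since $S$ is
saturated, $w$ is not stale under $M$, which excludes UpdateWatched. If $E$ is
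critical under $M$, it is recorded under $M$ by an element of $F_0$. This
element is not annotated with a removed literal, so it is still present. This
excludes DetectPropLiteral and Conflict.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The completeness of TWFO comes down to three facts about a most specific stored
generalization of a critical instance. By CreateInstance, a watch that is false
in the instance is already false. By FactorizeWatched, there is such a watch. By
UpdateWatched, all unwatched literals are then false. The argument uses only
(W1)--(W3) and (S1)--(S3), so it also covers any other way of choosing watches
that guarantees these properties. The preference for literals falsified last is
needed only for backtracking, in the second part of Lemma~\ref{lem:prefix}.

\end{document}
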